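# Lower Bounds for Parallel Iterative Refinement Methods with Inexact Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Widlund showed that elliptic finite element problems on composite meshes with $k$ levels can be solved, at a rate independent of $k$, by an additive method in which standard problems on all the levels are solved exactly and simultaneously. We ask what remains of this result if the standard problems are only preconditioned, with condition numbers at most $K>1$. We admit every method which builds its iterates from calls to these preconditioners and linear combinations, with arbitrary adaptive coefficients.

Under a resolution condition on the meshes, and in the worst case over the preconditioners, no such method succeeds in a number of parallel steps independent of $k$. Let $\gamma=\log\frac{\sqrt K+1}{\sqrt K-1}$. A symmetric positive definite operator formed in $d$ steps has condition number at least $1+2k/(\cosh\gamma d-1)$, and reducing the error by a factor $\eta\le 1/2$ takes at least $\gamma^{-1}\log(k/\eta)$ steps. Under a finite element extension property, we attain the first bound within a constant factor, and we construct a method which needs $\gamma^{-1}\log k+O((1+\gamma^{-1})\log(1/\eta))$ steps.

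## 1. Introduction

Iterative refinement methods solve a finite element problem on a locally refined mesh by means of *standard problems*, each posed on one subregion with one fairly uniform mesh. Existing programs can be used for the standard problems, and in the additive methods all of them can run at the same time. In practice, such a program is often a preconditioner rather than an exact solver. This paper determines what that costs in parallel time.

The multiplicative method, FAC, is due to McCormick [12], and the additive method, AFAC, to Hart and McCormick [9]. Widlund [18] described both as polynomials in the projections onto the standard spaces, the degree being the number of sequential steps. He proved that FAC, whose degree grows linearly with the number of levels $k$, has a bounded condition number. He also showed that the plain sum of the projections has a condition number of order $k$, and that a bounded one is obtained, still with degree one, by subtracting suitable coarser projections. The optimality of AFAC itself was established by Dryja and Widlund [6] and Cheng [5].

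Less is known about inexact solvers. Cheng [5] proved that FAC remains optimal with spectrally equivalent solvers; see also Blaheta, Byczanski and Kohut [1]. Lee, McCormick, Philip and Quinlan [11] obtained a level independent bound for AFACx, in which smoothers replace the solvers. These results leave open whether some polynomial of bounded degree is optimal for all spectrally equivalent solvers.

We show that there is none, provided that the coarse mesh has enough nodes in the innermost region and that each level contributes a function of its own. For degree one, solvers with condition number $K$ can force a condition number of $1+k(K-1)$, whatever the weights and signs. Thus $K=2$ is enough to cancel all that is gained in [18] by subtracting projections. For degree $d$, the relative error can be as large as
$$\frac{k}{k-1+\cosh\gamma d},\qquad \gamma=\log\frac{\sqrt K+1}{\sqrt K-1}.$$
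The iteration therefore stagnates for about $\gamma^{-1}\log k$ steps. Under an extension property, we show that this delay has to be paid only once and that the error can then be reduced at a rate independent of $k$. The usual combination of inner and outer iterations pays the delay in every outer step.

The lower bounds are worst case results, and particular solvers whose errors cancel between the levels may do better. They also do not cover methods which use further operators, such as cut-off functions or the smoothers of [2] and [11]. They show that some such additional information is needed.

For $k=1$, the expression above is the classical Chebyshev bound, which is known to be sharp; see Greenbaum [8] and Nemirovsky [13]. Our proof starts from the same extremal points and uses the connection between quadrature and Krylov spaces; cf. Golub and Meurant [7]. The new part is a family of noncommuting solvers for which the uncertainties of the $k$ levels add up exactly. Polynomials which tolerate perturbed arguments have been studied in complexity theory by Buhrman, Newman, Röhrig and de Wolf [4] and by Sherstov [16]. Sherstov showed that no logarithm is lost for polynomials which are bounded on the whole Boolean cube. The alternating sums of [18] are not uniformly bounded there.

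Section 2 describes the meshes, the solvers and the class of methods. Section 3 contains the lower bound, and a slightly weaker one for solvers which are exact for a perturbed diffusion coefficient. The algorithms are given in Section 4.

## 2. Composite Meshes, Inexact Solvers and Polynomial Methods

Let $\Omega=\Omega_1\supset\dots\supset\Omega_k$, $k\ge2$, be bounded polyhedral regions in $R^n$. Each $\Omega_i$ has a triangulation, the mesh of level $i$. For $i\geq 2$, the region $\Omega_i$ is a union of elements of level $i-1$, and its mesh is obtained by subdividing them. Let $V^{h_i}\subset H_0^1(\Omega_i)$ be the space of continuous, piecewise linear functions of level $i$, and put
$$U_i=V^{h_1}+\dots+V^{h_i},\qquad V^h=U_k,\qquad U_0=\{0\},\qquad \Omega_{k+1}=\emptyset .$$
We seek $u^*\in V^h$ such that
$$a(u^*,v)=\int_\Omega\nabla u^*\cdot\nabla v\,dx=f(v),\quad \forall v\in V^h .$$
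Norms, orthogonality and symmetry refer to $a(\cdot,\cdot)$. We write $\|v\|_D^2=\int_D|\nabla v|^2dx$.

The standard spaces are $V_j^i=V^{h_i}\cap H_0^1(\Omega_j)$, $1\le i\le j\le k$, and $P_j^i$ are the orthogonal projections onto them. We also write $V_s$ and $P_s$, with $s=(i,j)$. Every standard space contains $V_k^1$.

An inexact solver is given by a symmetric, positive definite form $b_s$ on $V_s$. It replaces $P_s$ by the operator $T_s=T^i_j:V^h\to V_s$ defined by
$$b_s(T_su,v)=a(u,v),\quad\forall v\in V_s .$$
We fix $0<\varepsilon<1$ and call the solvers *admissible* if $(1-\varepsilon)b_s\le a\le(1+\varepsilon)b_s$ on each $V_s$. Equivalently,
$$(1-\varepsilon)P_s\le T_s\le(1+\varepsilon)P_s. \tag{1}$$
Every symmetric operator which satisfies (1) arises in this way, with $b_s=a(T_s^{-1}\cdot,\cdot)$ on $V_s$. After scaling, any preconditioner with condition number at most $K=(1+\varepsilon)/(1-\varepsilon)$ is admissible. We put
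$$J=[1-\varepsilon,1+\varepsilon],\qquad c_d=\tau_d(1/\varepsilon)=\cosh\gamma d,$$
where $\tau_d$ is the Chebyshev polynomial of degree $d$.

Let $\Pi_d$ be the space of real polynomials, in noncommuting variables indexed by $s$, with degree at most $d$ and no constant term. For $p\in\Pi_d$, the operator $p(T)$ is a linear combination of products $T_{s_1}\cdots T_{s_r}$, $1\le r\le d$. The constant term is excluded because $u^*$ is unknown, while $T_su^*$ can be computed from $f$.

In one *parallel step*, a method may apply any of the solvers to any number of linear combinations of $u^*$ and the results of earlier steps. With a zero initial guess, everything that it can produce in $d$ steps has the form $p(T)u^*$, $p\in\Pi_d$. In the lower bounds, the coefficients of $p$ may depend on the solvers and on $u^*$ in any way. This includes the additive and multiplicative methods of [18], their hybrids, inner iterations, Krylov acceleration and the multipreconditioned conjugate gradient method [3].

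We use two conditions on the meshes, the first for the lower bounds and the second for the upper bounds.

**(R)** *For each $i$, there is a function $y_i\in V^{h_i}$, $\|y_i\|=1$, which vanishes on $\Omega_{i+1}$ and is orthogonal to $U_{i-1}$.*

**(E)** *There is a constant $C_E$ such that, for all $i<j$ and $v\in U_i$,*
$$\|v-P_j^iv\|^2_{\Omega_j}\le C_E\|v\|^2_{\Omega_{j-1}\setminus\Omega_j}.$$

For $i=1$, (R) holds if one nodal basis function is supported outside $\Omega_2$. For $i\ge2$, it holds if $\Omega_i\setminus\Omega_{i+1}$ contains a patch of elements of level $i-1$ which has at least as many interior nodes of level $i$ as it has nodes of level $i-1$. Since constants impose no orthogonality condition, there are then more unknowns than conditions. It follows from (R) that
$$y_l\perp V_j^i\quad\text{unless } i=j=l. \tag{2}$$
Indeed, if $j>l$ the supports do not overlap, and in the remaining cases $i<l$. In particular, the $y_l$ are orthonormal and orthogonal to $V_k^1$.

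Condition (E) is the estimate of Lemma 3 in [18] when $i=j-1$. We also require it for the coarser meshes.

Both conditions hold for the following *model meshes*. Let $\Omega_j=(-2^{1-j},2^{1-j})^2$. On level $i$, use square cells of side $h_i=2^{1-i-k-\nu}$, cut by parallel diagonals, where $\nu\ge0$ is an integer. Each set $\Omega_i\setminus\Omega_{i+1}$ contains a block of $2\times2$ coarse cells. A $2\times 2$ block of any level has nine nodes, and nine interior nodes after refinement, so (R) holds. The space $V_k^1$ contains $4^{\nu+1}$ nodal basis functions with nonoverlapping supports.

To verify (E), we use the extension theorem of [17]. On a uniform mesh which resolves $\Omega_1$ and $\Omega_2$, it extends any finite element function from $\Omega_1\setminus\Omega_2$ to a finite element function on $\Omega_1$, with a bound in $H^1$ independent of the mesh size. By subtracting the mean value and using Poincaré's inequality, we obtain such a bound for the seminorms. By scaling, it holds for all pairs $\Omega_{j-1},\Omega_j$. Since $v-P_j^iv$ is the extension of least energy on level $i$, (E) holds with an absolute constant.

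## 3. The Lower Bounds

Our main result is the following.

**Theorem 1.** *Let $d\ge1$. Assume (R) and $\dim V_k^1\ge d+1$. Then there are admissible solvers and a solution $u^*\ne0$ such that, for every $p\in\Pi_d$,*
$$\|u^*-p(T)u^*\|\ge\frac{k}{k-1+c_d}\,\|u^*\|. \tag{3}$$
*For the same solvers, every symmetric, positive definite $p(T)$, $p\in\Pi_d$, has condition number*
$$\kappa(p(T))\ge1+\frac{2k}{c_d-1}. \tag{4}$$
*In particular, $d$ parallel steps can guarantee a relative error $\eta\le1/2$ only if $d\ge\gamma^{-1}\log(k/\eta)$.*

The assumption on $V_k^1$ is a quantitative form of the one under which the sum of the projections is shown in [18] to have the eigenvalue $k$.

We will construct two functions of different energy on which all products of at most $d$ solvers have the same quadratic form. We need three lemmas. The first shows that such a pair is enough.

**Lemma 1.** *Let $u_+$ and $u_-$ belong to two mutually orthogonal subspaces which are invariant under all the $T_s$, and let $\|u_+\|>\|u_-\|$. Assume that $a(Wu_+,u_+)=a(Wu_-,u_-)$ for all products $W=T_{s_1}\cdots T_{s_r}$, $1\le r\le d$. Then, with $u^*=u_++u_-$ and any $p\in\Pi_d$,*
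$$\frac{\|u^*-p(T)u^*\|}{\|u^*\|}\ge\frac{\|u_+\|^2-\|u_-\|^2}{\|u_+\|^2+\|u_-\|^2}.$$
*If $p(T)$ is symmetric and positive definite, then $\kappa(p(T))\ge\|u_+\|^2/\|u_-\|^2$.*

*Proof:* Let $v=u_+-u_-$. By invariance, $a(p(T)u_\pm,u_\mp)=0$, and therefore $a(p(T)u^*,v)=0$. Hence
$$a(u^*-p(T)u^*,v)=\|u_+\|^2-\|u_-\|^2 .$$
The first bound follows from the Cauchy–Schwarz inequality, since $\|v\|^2=\|u^*\|^2=\|u_+\|^2+\|u_-\|^2$. For the second, we note that the Rayleigh quotients of $u_+$ and $u_-$ have the same positive numerator. ∎

Let $t_j=1-\varepsilon\cos(j\pi/d)$, $0\le j\le d$. These points form an increasing sequence in $J$.

**Lemma 2.** *There are weights $\omega_j>0$ such that, for all polynomials $g$ of degree at most $d$,*
$$\sum_{j\text{ even}}\omega_jg(t_j)=g(0)+\sum_{j\text{ odd}}\omega_jg(t_j). \tag{5}$$
*Moreover, $\sum_{j\text{ odd}}\omega_j=(c_d-1)/2$.*

*Proof:* We evaluate Lagrange's interpolation formula at the origin. The coefficient of $g(t_j)$ is $\prod_{r\ne j}t_r/(t_r-t_j)$, which has the sign $(-1)^j$. Let $\omega_j$ be its absolute value. The choice $g=1$ gives $\sum(-1)^j\omega_j=1$. The choice $g(t)=\tau_d((1-t)/\varepsilon)$, for which $g(t_j)=(-1)^j$, gives $\sum\omega_j=c_d$. ∎

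Let $L$ be the space of real functions on $\{0\}\cup\{t_j:j\text{ odd}\}$, with the inner product
$$\langle g,g'\rangle=g(0)g'(0)+\sum_{j\text{ odd}}\omega_jg(t_j)g'(t_j).$$
It is the orthogonal sum of the space $X$ of functions which vanish at $0$ and the span of the unit vector $y$, the indicator function of $0$. We have $\dim X=\lceil d/2\rceil$. Let $S_0$ be multiplication by $t$. It annihilates $y$, and its restriction to $X$ has its spectrum in $J$.

Let $m=\lfloor d/2\rfloor$, and let $\mathcal P_m$ denote the polynomials in $t$ of degree at most $m$, with $\mathcal P_{-1}=\{0\}$. The next lemma provides an invertible operator which imitates the singular operator $S_0$.

**Lemma 3.** *There is a symmetric operator $S_1$ on $L$, with spectrum in $J$, such that*
$$S_1g=S_0g=tg,\qquad g\in\mathcal P_{m-1}, \tag{6}$$
$$\langle S_1g,g'\rangle=\langle S_0g,g'\rangle,\qquad g,g'\in\mathcal P_m,\ \deg(tgg')\le d. \tag{7}$$

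*Proof:* Since $2m\le d$, formula (5) gives
$$\langle g,g'\rangle=\sum_{j\text{ even}}\omega_jg(t_j)g'(t_j),\qquad g,g'\in\mathcal P_m. \tag{8}$$
There are $m+1$ even indices, so $\mathcal P_m$ can be regarded as a subspace of $L$. Define $S_1:\mathcal P_m\to\mathcal P_m$ by
$$\langle S_1g,g'\rangle=\sum_{j\text{ even}}\omega_jt_jg(t_j)g'(t_j),$$
and let $S_1$ be the identity on the orthogonal complement. By (8), its spectrum lies in $J$. If $g\in\mathcal P_{m-1}$, then $tg\in\mathcal P_m$, and (8) gives (6). Formula (7) is (5) applied to $tgg'$. ∎

*Proof of Theorem 1:* Since $2\dim X\le d+1$, there are isometries $E_+,E_-:X\to V_k^1$ with mutually orthogonal ranges $X_+$ and $X_-$. By (2), we can extend $E_+$ to isometries $E_i:L\to V^{h_i}$, $1\le i\le k$, by setting $E_iy=y_i$. We define the solvers by
$$\begin{aligned}
T_sE_-x&=E_-S_0x, && x\in X, &&\text{for all } s,\\
T_sE_+x&=E_+S_0x, && x\in X, &&\text{for } s=(i,j),\ i<j,\\
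T_sE_i\,g&=E_iS_1g, && g\in L, &&\text{for } s=(i,i).
\end{aligned}$$
For each $s$, this defines a symmetric operator, with spectrum in $J$, on a subspace of $V_s$. On the orthogonal complement of that subspace we let $T_s=P_s$. Then (1) holds. By (2), $T_sy_l=0$ unless $s=(l,l)$. The mutually orthogonal spaces $X_-$ and $X_+\oplus\operatorname{span}\{y_1,\dots,y_k\}$ are therefore invariant under all the solvers.

For $g\in L$, put
$$\Phi_+g=E_+(g-g(0)y)+g(0)\sum_{l=1}^ky_l,\qquad \Phi_-g=E_-(g-g(0)y),$$
and let $u_\pm=\Phi_\pm1$. By Lemma 2,
$$\|u_-\|^2=\frac{c_d-1}{2},\qquad\|u_+\|^2=\frac{c_d-1}2+k. \tag{9}$$

No solver sees more than one of the $y_l$. Thus $T_s\Phi_+g=E_iS_1g$ if $s=(i,i)$, and $T_s\Phi_+g=E_+S_0g$ otherwise. For all $s$, we have $T_s\Phi_-g=E_-S_0g$. Since $tg$ vanishes at the origin, (6) and (7) give, for all $s$ and both signs,
$$T_s\Phi_\pm g=\Phi_\pm(tg),\qquad g\in\mathcal P_{m-1}, \tag{10}$$
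$$a(T_s\Phi_\pm g,\Phi_\pm g')=\langle S_0g,g'\rangle,\qquad g,g'\in\mathcal P_m,\ \deg(tgg')\le d. \tag{11}$$

Let $W$ be a product of $r$ solvers, $1\le r\le d$. Since $r-1\le2m$, we can write $W=W_1T_sW_2$, where $W_1$ and $W_2$ have $r_1\le m$ and $r_2\le m$ factors. The adjoint $W_1^*$ is also a product of $r_1$ solvers. By (10), $W_2u_\pm=\Phi_\pm t^{r_2}$ and $W_1^*u_\pm=\Phi_\pm t^{r_1}$. By (11),
$$a(Wu_\pm,u_\pm)=\langle S_0t^{r_2},t^{r_1}\rangle ,$$
which does not depend on the sign. Lemma 1 and (9) now give (3) and (4).

Finally, if $k/(k-1+c_d)\le\eta\le1/2$, then
$$e^{\gamma d}\ge2c_d-1\ge2k(1/\eta-1)\ge k/\eta. \qquad ∎$$

If the coarse mesh does not resolve $\Omega_k$, the proof can be applied to the levels from $i_0$ to $j_0>i_0$. We replace $V_k^1$ by the space of those functions of $V_{j_0}^{i_0}$ which vanish on $\Omega_{j_0+1}$ and are orthogonal to $U_{i_0-1}$, and we assume that its dimension is at least $d+1$. The solvers with $i<i_0$ or $j>j_0$ can be taken to be exact, since they annihilate all the functions involved. The bounds then hold with $j_0-i_0+1$ in place of $k$.

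The solvers of Theorem 1 are low rank modifications of the exact ones, designed for the purpose. The delay also occurs when each solver is an ordinary finite element program which uses a slightly wrong coefficient.

**Theorem 2.** *Let $d\geq 1$. Assume (R) and that $V_k^1$ contains $k^{2d}+1$ nodal basis functions with nonoverlapping supports. Then there are admissible solvers of the form*
$$b_s(u,v)=\int_\Omega\beta_s\nabla u\cdot\nabla v\,dx,\qquad 1/\beta_s(x)\in J,$$
*with $\beta_s$ constant on each element of level 1, and a solution $u^*\ne0$, such that for every $p\in\Pi_d$,*
$$\|u^*-p(T)u^*\|\ge\frac{k-1}{k-1+2d^2c_d}\,\|u^*\|.$$
*If $p(T)$ is symmetric and positive definite, then $\kappa(p(T))\ge1+(k-1)/(d^2c_d)$.*

For fixed $\varepsilon$ and sufficiently fine model meshes, halving the error thus still takes $\gamma^{-1}\log k-O(\log\log k)$ steps. The proof combines symmetrization with Markov's inequality, as in Nisan and Szegedy [14]. We use two classical facts about a polynomial $\psi$ of degree at most $d$; see Rivlin [15]. If $|\psi|\le1$ on $[-1,1]$, then $|\psi(1/\varepsilon)|\le c_d$. If $|\psi|\le1$ on $[0,1]$, then $|\psi'(0)|\le2d^2$.

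*Proof:* Let $N=k(k+1)/2$ be the number of solvers, and let $e_i\in R^N$ be the coordinate vector of the index $(i,i)$. Put $\Xi=J^N\cup\{e_1,\dots,e_{k-1}\}$. Let $\eta$ be the minimum of $\max_\Xi|g|$ over all polynomials $g$ on $R^N$ of degree at most $d$ with $g(0)=1$, and let $g$ attain it.

Write $\mathbf 1=(1,\dots,1)$. For $\xi\in[0,1]^N$, the polynomial $t\mapsto g(\mathbf 1+t\varepsilon(\xi-\mathbf 1))$ is bounded by $\eta$ on $[-1,1]$. Hence $|g(\xi)|\le c_d\eta$. Let $\psi(t)$ be the expectation of $g(\sum_{i<k}\zeta_ie_i)$, where the $\zeta_i\in\{0,1\}$ are independent and equal to $1$ with probability $t$. Then $\psi$ is a polynomial of degree at most $d$, it is bounded by $c_d\eta$ on $[0,1]$, and $\psi'(0)=\sum_{i<k}(g(e_i)-1)$. Therefore
$$(k-1)(1-\eta)\le2d^2c_d\,\eta. \tag{12}$$

The polynomials of degree at most $d$ form a space of dimension at most $(N+1)^d\le k^{2d}$. On this space, the functional $g\mapsto\eta g(0)$ is bounded by $\max_\Xi|g|$. By the separation theorem, it belongs to the convex hull of the functionals $\pm g(\xi)$, $\xi\in\Xi$. By Carathéodory's theorem, there are at most $k^{2d}+1$ distinct points $\xi^r\in\Xi$, and numbers $\lambda_r$, such that
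$$\sum_r\lambda_rg(\xi^r)=\eta g(0)\quad\text{whenever }\deg g\le d,\qquad\sum_r|\lambda_r|\le1. \tag{13}$$

If $\xi^r=e_i$, let $\phi_r=y_i$; this function vanishes on $\Omega_k$. To each $\xi^r\in J^N$, assign a different one of the given basis functions, normalize it, call it $\phi_r$, and set $\beta_s=1/\xi^r_s$ on its support. Elsewhere, let $\beta_s=1$. The $\phi_r$ are orthonormal. By the definition of $T_s$ and by (2), $T_s\phi_r=\xi_s^r\phi_r$ for all $r$ and $s$.

Let $u_\pm=\sum_{\pm\lambda_r>0}|\lambda_r|^{1/2}\phi_r$. Applying (13) to the monomials, we find that the assumptions of Lemma 1 hold and that
$$\|u_+\|^2-\|u_-\|^2=\eta,\qquad\|u_+\|^2+\|u_-\|^2\le1.$$
In particular, $\|u_-\|^2\le(1-\eta)/2$. Both bounds follow from Lemma 1 and (12). ∎

## 4. Some Algorithms with Inexact Solvers

Our algorithms use only the $2k-1$ standard problems of AFAC. With exact solvers, the operator of that method, called $P^{(2)}$ in [18], is
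$$P=Q_1+\dots+Q_k=R_1+\dots+R_k .$$
Here $Q_i=P_i^i-P_{i+1}^i$ and $R_i=P_i^i-P_i^{i-1}$, with $P^k_{k+1}=P_1^0=0$, are orthogonal projections.

We need two estimates for exact solvers. They belong to the known theory, cf. [18], [6], [5], and we include a short derivation from (E).

**Lemma 4.** *Assume (E), and let $\mu=(\sqrt{C_E}+\sqrt{1+C_E})^2$ and $q=(C_E/(1+C_E))^{1/2}$. Then*
$$\mu^{-1}I\le P\le\mu I, \tag{14}$$
$$\|Q_iQ_j\|\le q^{|i-j|}. \tag{15}$$
*For (14), only the case $i=j-1$ of (E) is needed.*

*Proof:* The ranges of the $R_i$ span $V^h$, since $V_i^{i-1}\subset U_{i-1}$. Let $w_i$ be in the range of $R_i$, and put
$$u=\sum_i w_i,\qquad v_i=\sum_{l<i}w_l,\qquad \sigma^2=\sum_i\|w_i\|^2.$$
The function $v_i\in U_{i-1}$ equals $u$ outside $\Omega_i$. For $i\ge2$, (E) gives
$$|a(w_i,v_i)|=|a(w_i,v_i-P_i^{i-1}v_i)|\le\sqrt{C_E}\,\|w_i\|\,\|u\|_{\Omega_{i-1}\setminus\Omega_i}.$$
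Since $\|u\|^2=\sigma^2+2\sum_i a(w_i,v_i)$, we obtain $\big|\|u\|^2-\sigma^2\big|\le2\sqrt{C_E}\,\sigma\|u\|$. Hence $\mu^{-1}\sigma^2\le\|u\|^2\le\mu\sigma^2$. The map $(w_i)\mapsto u$ is thus a bijection with singular values in $[\mu^{-1/2},\mu^{1/2}]$. Its product with its adjoint is $P$, which proves (14).

Let $z$ be in the range of $Q_i$ and let $j>i$. Then $P_j^iz=0$, and (E) reads
$$\|z\|_{\Omega_j}^2\le C_E\big(\|z\|^2_{\Omega_{j-1}}-\|z\|^2_{\Omega_j}\big).$$
Thus $\|z\|_{\Omega_j}\le q\|z\|_{\Omega_{j-1}}$, and by iteration $\|z\|_{\Omega_j}\le q^{j-i}\|z\|$. The functions in the range of $Q_j$ vanish outside $\Omega_j$, and (15) follows. ∎

Chebyshev iteration on a single standard problem corresponds to the polynomial
$$\chi_d(t)=1-\tau_d((1-t)/\varepsilon)/c_d .$$
It vanishes at the origin, and by (1),
$$(1-1/c_d)P_s\le\chi_d(T_s)\le(1+1/c_d)P_s. \tag{16}$$
The next result shows that, for the condition number, coupling the levels during the $d$ steps gains at most a constant factor in the worst case.

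**Theorem 3.** *Assume (E) for $i=j-1$. For all $d\geq 1$ and all admissible solvers, the operator*
$$\widetilde P=\frac{c_d}{c_d-1}\sum_{i=1}^k\chi_d(T_i^i)-\frac{c_d}{c_d+1}\sum_{i=1}^{k-1}\chi_d(T^i_{i+1})$$
*is symmetric and positive definite, and*
$$\kappa(\widetilde P)\le2\mu^2\Big(1+\frac{2k}{c_d-1}\Big).$$

*Proof:* By (16), each of the $2k-1$ terms, taken with its sign, exceeds the corresponding term of $P$ by an operator between $0$ and $2(c_d-1)^{-1}I$. By (14), the spectrum of $\widetilde P$ lies between $\mu^{-1}$ and $\mu+4k/(c_d-1)$. ∎

Thus (4) is sharp within a factor independent of $k$, $d$ and $\varepsilon$. If we choose $c_d\ge k$ and apply the conjugate gradient method to $\widetilde P$, the resulting bound on the number of steps is of the order of the product of $\log k$ and $\log(1/\eta)$. We now replace the product by a sum, with the coefficient of $\log k$ given by Theorem 1.

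**Theorem 4.** *Assume (E), and let $0<\eta\le1/2$. There is a polynomial $p\in\Pi_d$, depending only on $k$, $\varepsilon$, $\eta$ and $C_E$, such that $\|I-p(T)\|\le\eta$ for all admissible solvers, and*
$$d\le\gamma^{-1}\log k+C(1+\gamma^{-1})\log(1/\eta).$$
*The constant $C$ depends only on $C_E$.*

The method has three stages. The first splits the right hand side into one component for each level. The second solves a system for these components, in which distant levels are only weakly coupled. The third projects the components again and adds them. Only the first and third stages need an accuracy which depends on $k$, and each accounts for half of the delay.

*Proof:* Let $H=(V^h)^k$, with the norm $(\sum\|v_i\|^2)^{1/2}$. Define $F:V^h\to H$ by $Fu=(Q_1u,\dots,Q_ku)$, and let $\mathbf Q=\operatorname{diag}(Q_i)$. Then $F^*F=P$, and $FF^*$ is the block matrix $(Q_iQ_j)$.

The ranges of the $Q_i$ form a direct sum. Indeed, if $z_i+\dots+z_k=0$, with $z_l$ in the range of $Q_l$ and $i<k$, then $z_i\in V^i_{i+1}$, and so $z_i=0$. Thus $F^*$ is one-to-one on the range of $\mathbf Q$, and $FF^*$ has the same range as $\mathbf Q$. Its nonzero eigenvalues are those of $P$. By (14), the matrix
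$$B=\mathbf Q-\mu^{-1}FF^*$$
satisfies $\|B\|\le\rho=1-\mu^{-2}$. Since $(I-B)F=\mu^{-1}FP$, we have
$$I=\mu^{-1}F^*(I-B)^{-1}F. \tag{17}$$
We approximate the three factors in this identity.

Let $Q_i^{(m)}$ be obtained from $Q_i$ by replacing each $P_s$ by $\chi_m(T_s)$. It is symmetric, and by (16),
$$\|Q_i^{(m)}-Q_i\|\le2/c_m\le4e^{-\gamma m}. \tag{18}$$
Put $m_0=\lceil1/\gamma\rceil$. For $r\ge1$, form $B_r$ from $B$ by deleting the blocks with $|i-j|>r$ and replacing each $Q_i$ by $Q_i^{(rm_0)}$ in the others. The blocks of $B_r$ are polynomials of degree at most $2rm_0$ in the solvers. Each retained block has an error of at most $20e^{-r}$. The norm of a block matrix is bounded by the largest row or column sum of the norms of its blocks. Hence, by (15),
$$\|B_r-B\|\le20(2r+1)e^{-r}+2q^{r+1}/(1-q). \tag{19}$$
This bound decays exponentially and does not involve $k$.

Let $\theta=(1+\rho)/2$. Since $\rho<\theta$, we can choose $0<\delta<\theta$ so small that
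$$(\rho+\delta)\theta^{-1}+2\sum_{r\ge2}\delta^{r-1}\theta^{-r}\le1 .$$
By (19), there is an integer $\ell$, depending only on $C_E$, such that $\|B_{\ell r}-B\|\le\delta^r$ for all $r\ge1$. Put $D_1=B_\ell$ and $D_r=B_{\ell r}-B_{\ell(r-1)}$ for $r\geq 2$. Then
$$B=\sum_{r\ge1}D_r,\qquad\sum_{r\ge1}\|D_r\|\theta^{-r}\le1,$$
and the blocks of $D_r$ have degree at most $2\ell m_0r$. Define
$$M_0=I,\qquad M_l=\sum_{r=1}^lD_rM_{l-r}.$$
By induction, $\|M_l\|\le\theta^l$, and the blocks of $M_l$ have degree at most $2\ell m_0l$. The series $M=\sum_{l\ge0}M_l$ converges absolutely. Summing the recursion gives $M=I+BM$, so that $M=(I-B)^{-1}$. The partial sum $\widetilde M=\sum_{l<l_0}M_l$ satisfies
$$\|\widetilde M\|\le\frac1{1-\theta},\qquad\|M-\widetilde M\|\le\frac{\theta^{l_0}}{1-\theta}.$$

Let $\widetilde Fu=(Q_1^{(m)}u,\dots,Q_k^{(m)}u)$. By (18), $\|\widetilde F-F\|\le\alpha=4\sqrt k\,e^{-\gamma m}$. Our method is
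$$p(T)=\mu^{-1}\widetilde F^*\widetilde M\widetilde F .$$
Since $\widetilde F^*(v_i)=\sum_i Q_i^{(m)}v_i$, this is a polynomial in the solvers, with no constant term and of degree at most $2m+2\ell m_0l_0$. If $\alpha\le1$, then (17) and $\|F\|\le\sqrt\mu$ give
$$\|I-p(T)\|\le\frac{\theta^{l_0}+\mu^{-1}(2\sqrt\mu\,\alpha+\alpha^2)}{1-\theta}\le\frac{\theta^{l_0}+3\alpha}{1-\theta}.$$
We take the smallest $l_0$ with $\theta^{l_0}\le(1-\theta)\eta/2$, and
$$m=\Big\lceil\gamma^{-1}\log\frac{24\sqrt k}{(1-\theta)\eta}\Big\rceil .$$
Then $\alpha\le(1-\theta)\eta/6$, the error is at most $\eta$, and the degree satisfies the stated bound. ∎

In the first and third stages, each of the $2k-1$ solvers is called once per step. The second stage may call a solver with several right hand sides in one step, but the total number of its calls to each solver is bounded independently of $k$.

We can now combine Theorems 1 and 4. Fix $K$ and the tolerance $\eta\le 1/2$, and consider the model meshes with $4^{\nu+1}\ge1+\gamma^{-1}\log(k/\eta)$. The best polynomial method then needs, in the worst case over the admissible solvers,
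$$\gamma^{-1}\log k+O(1)$$
parallel steps. This is so whether each standard problem is given one processor or arbitrarily many.
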